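\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,array}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}
\newcommand{\rms}[1]{\left\Vert #1\right\Vert_{\mathrm{rms}}}

\title{A Short Convergence Proof for Federated Learning\\
with Arbitrary Client Participation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In federated learning (FL), the set of active clients may change from round to
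round in an arbitrary way. Wang and Ji proved a non-convex convergence bound for
this setting, for a version of federated averaging (FedAvg) that amplifies its
accumulated update every $P$ rounds. Their proof follows a virtual average of the
local models and solves two nested recurrences. We prove the same theorem in about
a page, using neither. We measure how far the local gradients move during $P$
rounds by a single number, and show by the triangle inequality that this number is
at most a third of itself plus known terms. One descent step then completes the
proof. Every term of the original bound is recovered, with explicit constants and
for local learning rates up to four times larger.
\end{abstract}

\section{Introduction}

In FL, a server and $N$ clients cooperate to minimize
\begin{equation}
f(\x):=\frac1N\sum_{n=1}^N F_n(\x),\qquad \x\in\mathbb{R}^m,
\end{equation}
where only client $n$ can sample gradients of $F_n$. In each round of FedAvg
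\cite{mcmahan}, the active clients take several steps of stochastic gradient
descent (SGD) from the server's model, and the server averages their results.

\textbf{Partial Participation.}
The clients active in one round need not represent the population. Wang and Ji
\cite{wangji} addressed this by collecting the updates of $P$ consecutive rounds,
which we call a \emph{window}, and amplifying their sum. Their main result
\cite[Theorem~3.1]{wangji} holds for arbitrary participation weights. Their rates
for regularized, ergodic, mixing and independent participation all derive from it.

\textbf{The Question.}
Within a window, the local models drift away from the starting point. The proof in
\cite{wangji} divides this drift into the spread of the local models around their
weighted average and the displacement of that average. Each part obeys a
recurrence, and the solution of the first is an input to the second. The resulting
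argument takes about eleven pages. This raises a question:
\emph{can one estimate replace both recurrences without weakening any term of the
bound?}

\textbf{Our Contributions.}
We show that it can (see Table~\ref{tab:compare}).
\begin{itemize}
\item We identify one quantity $\varepsilon$ that controls both the drift within a
window and the bias that the drift adds to the amplified update. It is a weighted
mean, over clients, of root-mean-square gradient changes. As it involves no outer
square, it satisfies a linear inequality that is solved in one line.
\item We deduce the full theorem of \cite{wangji}. The complete proof is in
Appendices~\ref{app:prelim}--\ref{app:thm}. It has one lemma, and it uses no
virtual sequence, recurrence, or result from the FL literature.
\item The proof relaxes $\gamma\le\frac1{12LIP}$ to $\gamma\le\frac1{3LIP}$ and
$P\le\frac T2$ to $P\le T$. It uses the divergence bounds only at the first point
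of each window.
\end{itemize}

\begin{table}[t]
\caption{Treatment of the drift over a window in related proofs}
\label{tab:compare}
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{>{\raggedright\arraybackslash}p{0.17\linewidth}
>{\raggedright\arraybackslash}p{0.29\linewidth}
>{\raggedright\arraybackslash}p{0.44\linewidth}}
\toprule
\textbf{Work} & \textbf{Setting} & \textbf{Drift estimate}\\
\midrule
Wang, Ji \cite{wangji} & Arbitrary weights, stochastic gradients
 & Two quantities based on a virtual average; nested recurrences\\
Crawshaw, Liu \cite{crawshaw} & Periodic participation, control variates
 & The same two quantities; mutual recurrence\\
Li, Lyu \cite{lilyu} & One client at a time, random order
 & Mean-square drifts, split into terms and summed over the pass\\
Li, Lyu, Liu \cite{lilyuliu} & Regularized participation, exact gradients
 & Largest drift over all clients and steps\\
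\textbf{This paper} & Arbitrary weights, stochastic gradients
 & One quantity; one linear inequality\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Related Work.}
We know of no earlier proof of the full theorem other than the one in
\cite{wangji}. Crawshaw and Liu \cite{crawshaw} keep its two drift quantities when
they add control variates. For a single round, measuring drift from the starting
point is standard \cite{scaffold}; see \cite{abc} for a recent analysis under
uniform sampling and more general noise. Bounding the drift by a fraction of
itself is also a known device. It is used for random reshuffling
\cite{mishchenko}, for gradient balancing \cite{grab}, and for sequential FL
\cite{lilyu}.

The closest work is that of Li, Lyu and Liu \cite[Appendix~G.2]{lilyuliu}, who
bound the largest drift in an epoch of amplified FedAvg. They consider exact
gradients and equally weighted clients that each participate once per epoch. A
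maximum over clients does not suit the general theorem, whose assumptions control
only weighted averages. Our descent step is the usual one for biased SGD
\cite{biased}, with the noise separated from the gradients as in \cite{wangji}.
We claim none of these devices as new. Our contribution is the choice of
$\varepsilon$, which lets the simple argument handle arbitrary weights, gradient
noise and all three divergence parameters at once.

\section{FedAvg with Amplified Updates}
\label{sec:alg}

The algorithm of \cite{wangji} has a local learning rate $\gamma>0$, an
amplification factor $\eta>0$, and positive integers $I$, $P$ and $T$. Client $n$
has weight $q_t^n\ge0$ in round $t$, where
\[
\sum_{n=1}^N q_t^n=1,\qquad \sum_{n=1}^N (q_t^n)^2\le\rho^2\le1 .
\]
Starting from a fixed $\x_0$, round $t=0,\dots,T-1$ proceeds as follows.
\begin{enumerate}
\item \emph{Local updates.} Client $n$ sets $\y^n_{t,0}=\x_t$ and computes
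$\y^n_{t,i+1}=\y^n_{t,i}-\gamma\g^n_{t,i}$ for $0\le i<I$, where $\g^n_{t,i}$ is a
stochastic gradient of $F_n$ at $\y^n_{t,i}$.
\item \emph{Averaging.} The server sets $\x_{t+1}=\sum_n q^n_t\y^n_{t,I}$.
\item \emph{Amplification.} If $P$ divides $t+1$, the server replaces $\x_{t+1}$
by $\x_{t_0}+\eta(\x_{t+1}-\x_{t_0})$, where $t_0=t+1-P$.
\end{enumerate}
Clients with weight zero have no influence, so their updates need not be carried
out in practice.

\section{Convergence Analysis and Main Result}

Write $\mathcal{Q}$ for the collection of all weights, $f^*$ for the minimum of
$f$, and $\mathcal{F}:=f(\x_0)-f^*$. The following are Assumptions 1, 2 and $3'$
of \cite{wangji}.

\begin{assumption}[Smoothness]\label{as:smooth}
Every $\nabla F_n$ is $L$-Lipschitz.
\end{assumption}

\begin{assumption}[Gradient noise]\label{as:noise}
Given $\mathcal{Q}$ and everything computed before step $(t,i)$, the vectors
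$\bxi^n_{t,i}:=\g^n_{t,i}-\nabla F_n(\y^n_{t,i})$, $n=1,\dots,N$, are independent,
have mean zero, and have expected squared norm at most $\sigma^2$.
\end{assumption}

\begin{assumption}[Gradient divergence]\label{as:div}
Let $\nabla\bar F_t:=\sum_n q^n_t\nabla F_n$. For all $\x$, $t$ and $t_0$,
\begin{align}
\norm{\nabla\bar F_t(\x)-\nabla f(\x)}^2&\le\tilde\beta^2,\label{eq:beta}\\
\textstyle\sum_n q^n_t\norm{\nabla F_n(\x)-\nabla\bar F_t(\x)}^2
 &\le\tilde\nu^2,\label{eq:nu}\\
\textstyle\norm{\frac1P\sum_{t=t_0}^{t_0+P-1}\nabla\bar F_t(\x)-\nabla f(\x)}^2
 &\le\tilde\delta^2(P).\label{eq:delta}
\end{align}
\end{assumption}

Independence across clients is not displayed in Assumption~2 of \cite{wangji}, but
is invoked in the proof of Lemma~C.1 there. Section~\ref{sec:discussion} shows
that it cannot simply be dropped.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:smooth}--\ref{as:div} hold, and suppose that
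$\gamma\le\frac1{3LIP}$, $\gamma\eta\le\frac1{2LIP}$ and $P\le T$. With
$M:=\lfloor T/P\rfloor$,
\begin{align}
\min_t\E\big[\norm{\nabla f(\x_t)}^2\,\big|\,\mathcal{Q}\big]
&\le\frac1M\sum_{k=0}^{M-1}
 \E\big[\norm{\nabla f(\x_{kP})}^2\,\big|\,\mathcal{Q}\big]\nonumber\\
&\le\frac{8\mathcal{F}}{\gamma\eta IT}
 +36\gamma^2L^2I^2\big(\tilde\nu^2+P^2\tilde\beta^2\big)
 +16\tilde\delta^2(P)\nonumber\\
&\quad+\big(36\gamma^2L^2I+36\gamma^2L^2IP\rho^2+4\gamma\eta L\rho^2\big)\sigma^2 .
\label{eq:main}
\end{align}
\end{theorem}

Restricting to $\gamma\le\frac1{12LIP}$ and $P\le\frac T2$, and hiding the
numerical constants, gives exactly \cite[Theorem~3.1]{wangji}.

\begin{proof}[Proof Sketch]
Fix a window that starts at $\x$, and let $\varepsilon$ measure how far the local
gradients move from their values at $\x$. Each local model is at most $IP$ steps
away from $\x$. Adding up these steps and applying smoothness gives
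\[
\varepsilon\le\gamma L\Big[IP\big(\norm{\nabla f(\x)}+\tilde\beta+\varepsilon\big)
 +I\tilde\nu+\sigma\sqrt{IP\rho^2+I}\Big].
\]
The coefficient of $\varepsilon$ on the right is at most $\frac13$, so this bounds
$\varepsilon$. The whole window acts as one SGD step of size $\gamma\eta IP$ with
bias at most $\tilde\delta(P)+\varepsilon$, and the descent inequality finishes
the argument. Appendix~\ref{app:proofs} has the details.
\end{proof}

The two tuned bounds of \cite[Corollaries~3.2 and~3.3]{wangji} follow by
substitution. In both, we assume Assumptions~\ref{as:smooth}--\ref{as:div},
$P\le T$ and $\mathcal{F}>0$, and we set
\[
\gamma=\frac1{12LIP\sqrt T},\qquad
R:=\frac{\tilde\nu^2}{P^2T}+\frac{\tilde\beta^2}{T}+\tilde\delta^2(P)
 +\frac{\sigma^2}{IPT}.
\]

\begin{corollary}\label{cor:1}
If $\eta=\min\big\{\frac{12P\sqrt{LI\mathcal{F}}}{\sigma\rho},\,6\sqrt T\big\}$,
then the bound \eqref{eq:main} is
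$\mathcal{O}\Big(\frac{\sigma\rho\sqrt{L\mathcal{F}}}{\sqrt{IT}}
+\frac{LP\mathcal{F}}{T}+R\Big)$.
\end{corollary}

\begin{corollary}\label{cor:2}
If $\frac{\sqrt{\mathcal{F}}}{\rho\sqrt{LIT}}\le\frac1{2LIP}$ and
$\eta=\frac{12P\sqrt{LI\mathcal{F}}}{\rho}$, then the bound \eqref{eq:main} is
$\mathcal{O}\Big(\frac{(1+\sigma^2)\rho\sqrt{L\mathcal{F}}}{\sqrt{IT}}+R\Big)$.
\end{corollary}

\section{Interpreting and Applying the Proof}

\subsection{Origin of Each Term}

A local model is reached by at most $IP$ averaged steps from earlier rounds,
followed by at most $I$ steps of its own. The bias $\tilde\beta$ affects every
step, which gives $IP\tilde\beta$. The spread $\tilde\nu$ cancels under averaging
and affects only the client's own steps, which gives $I\tilde\nu$. Noise variances
add, at most $\rho^2\sigma^2$ per averaged step and $\sigma^2$ per own step, which
gives $\sigma\sqrt{IP\rho^2+I}$. Multiplying these three amounts by $\gamma L$ and
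squaring produces all the terms of order $\gamma^2L^2$ in \eqref{eq:main}. The
remaining three terms are those of SGD with a biased gradient.

\subsection{Random Participation}

The proof uses Assumption~\ref{as:div} in window $k$ only at the point $\x_{kP}$.
In particular, $\tilde\delta(P)$ may be replaced in \eqref{eq:window} by the
realized value
\[
\delta_k:=\Big\Vert\frac1P\sum_{t=kP}^{kP+P-1}\nabla\bar F_t(\x_{kP})
 -\nabla f(\x_{kP})\Big\Vert .
\]
If $\tilde\beta$, $\tilde\nu$ and $\rho$ are deterministic, we can then average
over $\mathcal{Q}$ as well. Thus \eqref{eq:main} holds for the unconditional
expectations, with $\frac1M\sum_k\E[\delta_k^2]$ in place of $\tilde\delta^2(P)$.
This is the form needed when the participation error is bounded only in
expectation, as in \cite[Section~4.2]{wangji}.

\section{Discussions and Insights}
\label{sec:discussion}

\textbf{Why One Quantity Suffices.}
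The weights change between rounds, so a bound on the local models under the
weights of one round says little under the weights of another. However, an earlier
round $s$ affects later rounds only through its average under its own weights
$q^n_s$. We therefore measure each round with its own weights and take the maximum
over rounds and local steps. This maximum is taken outside the expectation, so no
maximal inequality is needed for the noise.

\textbf{The Noise Assumption.}
The proof needs only that, given $\mathcal{Q}$ and the start of a window, the noise
vectors in that window are centered, pairwise orthogonal in expectation, and of
variance at most $\sigma^2$. Some such condition across clients is necessary. Take
$F_n(x)=x^2/2$, $x_0=1$, $I=P=\eta=1$ and $q^n_t=1/N$, and give all clients the
same fresh random sign as their noise in each round. Then
$\E x_{t+1}^2=(1-\gamma)^2\E x_t^2+\gamma^2$, so $\E x_t^2\ge\gamma/2$ for all $t$.
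For $N\ge\gamma^{-1}$ and $T\ge\gamma^{-3}$, the right side of \eqref{eq:main} is
$\mathcal{O}(\gamma^2)$, so the bound would fail for small $\gamma$.

\section{Conclusion}

We have proved the convergence theorem of Wang and Ji from one linear inequality
and one descent step. The proof covers the whole original statement, permits a
larger local learning rate, and shows where each error term arises. We have not
tried to optimize the numerical constants.

\appendix
\numberwithin{equation}{section}

\section{Proofs}
\label{app:proofs}

\subsection{Preliminaries}
\label{app:prelim}

Fix a window of rounds $t_0\le t<t_0+P$, where $t_0=kP$ and $0\le k<M$. Indices
$(t,i)$ range over the $K:=IP$ steps of this window, with $0\le i<I$. Let $\E$
denote expectation given $\mathcal{Q}$ and all rounds before $t_0$. The weights,
the point $\x:=\x_{t_0}$ and the number $G:=\norm{\nabla f(\x)}$ are then
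constants.

We use the $L^2$ norm $\rms{\z}:=(\E\norm{\z}^2)^{1/2}$. By
Assumption~\ref{as:noise}, distinct noise vectors are orthogonal in $L^2$: for
different steps, condition on the past of the later one, and within a step, use
independence. Hence, for any constants $c^n_{t,i}$,
\begin{equation}\label{eq:noise}
\rms{\textstyle\sum_{t,i,n}c^n_{t,i}\,\bxi^n_{t,i}}^2
\le\sigma^2\textstyle\sum_{t,i,n}(c^n_{t,i})^2 .
\end{equation}
Define
\[
\e^n_{t,i}:=\nabla F_n(\y^n_{t,i})-\nabla F_n(\x),\qquad
\varepsilon:=\max_{t,i}\sum_n q^n_t\rms{\e^n_{t,i}} .
\]
Lipschitz gradients and finite noise variance keep every iterate in $L^2$, so
$\varepsilon<\infty$.

\subsection{Lemma}

\begin{lemma}\label{lem:eps}
Let $B:=\gamma L\big(K\tilde\beta+I\tilde\nu+\sigma\sqrt{K\rho^2+I}\big)$. If
$\gamma LK\le\frac13$, then $\varepsilon\le\frac12(G+3B)$.
\end{lemma}

\begin{proof}
We have $\norm{\nabla\bar F_t(\x)}\le G+\tilde\beta$ by \eqref{eq:beta}, and
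$\sum_n q^n_t\norm{\nabla F_n(\x)-\nabla\bar F_t(\x)}\le\tilde\nu$ by
\eqref{eq:nu} and Cauchy--Schwarz. Since
$\nabla F_n(\y^n_{t,i})=\nabla F_n(\x)+\e^n_{t,i}$, every step satisfies
\begin{equation}\label{eq:steps}
\rms{\textstyle\sum_n q^n_t\nabla F_n(\y^n_{t,i})}\le G+\tilde\beta+\varepsilon,
\qquad
\textstyle\sum_n q^n_t\rms{\nabla F_n(\y^n_{t,i})}
 \le G+\tilde\beta+\varepsilon+\tilde\nu .
\end{equation}
No amplification occurs before the end of the window, so
\begin{equation}\label{eq:path}
\x-\y^n_{t,i}
=\gamma\sum_{s=t_0}^{t-1}\sum_{j=0}^{I-1}
 \Big(\sum_{n'}q^{n'}_s\g^{n'}_{s,j}\Big)
+\gamma\sum_{j=0}^{i-1}\g^n_{t,j}.
\end{equation}
Split each stochastic gradient in \eqref{eq:path} into the true gradient and its
noise. By \eqref{eq:noise}, the noise terms together have $L^2$ norm at most
$\gamma\sigma\sqrt{K\rho^2+I}$. The true gradients form $(t-t_0)I$ averaged steps
and $i$ steps of client $n$, which is at most $K$ steps in total. Apply the
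triangle inequality, average over $n$ with weights $q^n_t$, and bound the two
kinds of steps by the two parts of \eqref{eq:steps}:
\[
\sum_n q^n_t\rms{\x-\y^n_{t,i}}
\le\gamma\Big[K(G+\tilde\beta+\varepsilon)+I\tilde\nu
 +\sigma\sqrt{K\rho^2+I}\Big].
\]
As $\norm{\e^n_{t,i}}\le L\norm{\x-\y^n_{t,i}}$, maximizing over $(t,i)$ gives
$\varepsilon\le\frac13(G+\varepsilon)+B$, which is the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:thm}

Let $h:=\gamma\eta K$, so that $Lh\le\frac12$, and write
$\tilde\delta:=\tilde\delta(P)$. The amplified update is
$\x_{t_0+P}=\x-h(\bv+\bw)$, where
\[
\bv:=\frac1K\sum_{t,i,n}q^n_t\big(\nabla F_n(\x)+\e^n_{t,i}\big),\qquad
\bw:=\frac1K\sum_{t,i,n}q^n_t\,\bxi^n_{t,i}.
\]
Here $\E\bw=\mathbf{0}$, and $\rms{\bw}^2\le\rho^2\sigma^2/K$ by \eqref{eq:noise}.
By \eqref{eq:delta} and Lemma~\ref{lem:eps},
\begin{equation}\label{eq:bias}
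\rms{\bv-\nabla f(\x)}^2\le(\tilde\delta+\varepsilon)^2
\le\tfrac12G^2+\tfrac12(2\tilde\delta+3B)^2 .
\end{equation}
Therefore,
\begin{align}
\E f(\x_{t_0+P})-f(\x)
&\overset{(a)}{\le}-h\,\E\langle\nabla f(\x),\bv\rangle
 +Lh^2\rms{\bv}^2+Lh^2\rms{\bw}^2\nonumber\\
&\overset{(b)}{\le}\frac h2\Big(\rms{\bv-\nabla f(\x)}^2-G^2\Big)
 +h\gamma\eta L\rho^2\sigma^2\nonumber\\
&\overset{(c)}{\le}\frac h4\Big(-G^2+(2\tilde\delta+3B)^2
 +4\gamma\eta L\rho^2\sigma^2\Big),\label{eq:window}
\end{align}
where $(a)$ uses the $L$-smoothness of $f$, $\E\bw=\mathbf{0}$ and
$\norm{\bv+\bw}^2\le2\norm{\bv}^2+2\norm{\bw}^2$; $(b)$ uses $Lh\le\frac12$ and
completes the square; and $(c)$ is \eqref{eq:bias}.

Now take expectations given only $\mathcal{Q}$. These are finite, by induction on
$k$ from \eqref{eq:window} and $f\ge f^*$. Summing over $k=0,\dots,M-1$ gives
\[
\frac1M\sum_{k=0}^{M-1}\E\big[\norm{\nabla f(\x_{kP})}^2\,\big|\,\mathcal{Q}\big]
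\le\frac{4\mathcal{F}}{hM}+(2\tilde\delta+3B)^2+4\gamma\eta L\rho^2\sigma^2 .
\]
Since $P\le T$, we have $MP\ge T/2$, so $hM\ge\gamma\eta IT/2$. Finally,
$2\tilde\delta+3B$ is a sum of four terms, and Cauchy--Schwarz gives
\[
(2\tilde\delta+3B)^2\le16\tilde\delta^2
+36\gamma^2L^2\big(K^2\tilde\beta^2+I^2\tilde\nu^2+(K\rho^2+I)\sigma^2\big).
\]
With $K=IP$, this is \eqref{eq:main}. \qed

\subsection{Proof of Corollaries~\ref{cor:1} and~\ref{cor:2}}

In both cases $\gamma^2L^2=1/(144I^2P^2T)$. Since $\rho\le1$, the terms of
\eqref{eq:main} that do not contain $\eta$ sum to $\mathcal{O}(R)$. The other two
terms are $8\mathcal{F}/(\gamma\eta IT)$ and $4\gamma\eta L\rho^2\sigma^2$. In
Corollary~\ref{cor:1},
$\gamma\eta=\min\big\{\frac{\sqrt{\mathcal{F}}}{\sigma\rho\sqrt{LIT}},
\frac1{2LIP}\big\}$, so their sum is at most
$12\sigma\rho\sqrt{L\mathcal{F}/(IT)}+16LP\mathcal{F}/T$. In
Corollary~\ref{cor:2},
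$\gamma\eta=\frac{\sqrt{\mathcal{F}}}{\rho\sqrt{LIT}}\le\frac1{2LIP}$, so their
sum is $(8+4\sigma^2)\rho\sqrt{L\mathcal{F}/(IT)}$. \qed

\end{document}
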